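# Selection of an invariant distribution by the Euler scheme with decreasing step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted empirical measures of the Euler scheme with decreasing step accumulate only at invariant distributions of the underlying diffusion. We ask which one is obtained when there is a continuum of them. We assume the usual Lyapunov condition, monotonicity conditions on the steps and weights, and a white noise with moments of all orders and zero third moments. For slowly decreasing steps, we show that the bias of the scheme acts as a selection rule.

We then suppose that the ergodic distributions are indexed by smooth conserved quantities, confined radially to a ball and subject to a non-degeneracy and regularity condition. In this setting we give a necessary and sufficient condition for almost sure convergence. With steps and weights $n^{-\alpha}$, the limit is a random ergodic distribution if $\frac12<\alpha\le1$. If $\alpha=\frac12$, every invariant distribution is a limit point. If $0<\alpha<\frac12$, the limit is a deterministic mixture, governed by a second diffusion which depends on the fourth moments of the noise. In this last case we also find rates of convergence, for symmetric noise and a class of test functions.

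*Keywords:* averaging; diffusion process; Euler scheme; first integral; invariant distribution; stochastic algorithm

## 1. Introduction

We study what the recursive algorithm of Lamberton and Pagès (2002) computes when the diffusion

$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t \tag{1}$$

has a continuum of invariant distributions. Here $Y$ takes values in $\mathbb R^d$, $W$ is a $q$-dimensional Brownian motion, and $b,\sigma$ are continuous. Given steps $\gamma_n>0$, weights $\eta_n>0$ and a point $X_0\in\mathbb R^d$, the algorithm is

$$X_n=X_{n-1}+\gamma_nb(X_{n-1})+\sqrt{\gamma_n}\,\sigma(X_{n-1})U_n,\qquad \nu_n^\eta:=\frac1{H_n}\sum_{k=1}^n\eta_k\delta_{X_{k-1}},\tag{2}$$

where $H_n:=\eta_1+\dots+\eta_n$. The following assumptions are in force throughout the paper.

* **(L)** There is a $\mathcal C^2$ function $V\ge1$, with bounded Hessian and tending to $+\infty$ at infinity, such that $|\nabla V|^2+|b|^2\le c_1V$, $\mathrm{Tr}(\sigma\sigma^*)=o(V)$ at infinity, and $(\nabla V|b)\le c_2-c_3V$ with $c_3>0$.
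* **(U)** The $U_n$ are i.i.d. and centred, with identity covariance, moments of all orders, and $\mathbb E(U_1^{\otimes3})=0$.
* **(W)** $\gamma_n\to0$, $H_n\to+\infty$, and both $\eta_n/\gamma_n$ and $w_n:=\gamma_n^2/\eta_n$ are non-increasing.

Under (W) the steps are non-increasing, $\eta_n\to0$, and $\Gamma_n:=\gamma_1+\dots+\gamma_n\to+\infty$. The two main cases are $\eta=\gamma$ and, when $\sum\gamma_n^2=+\infty$, $\eta=\gamma^2$.

Let $A$ be the generator of (1), and let $\mathcal D:=\mathbb R+\mathcal C_c^\infty(\mathbb R^d)$. We call a probability $\nu$ *invariant* if $\nu(A\varphi)=0$ for all $\varphi\in\mathcal D$, and we write $\mathcal I$ for the set of these. Theorem 3 of Lamberton and Pagès (2002) applies with their parameters $p=3$ and $\rho=1$, because $\eta_n/\gamma_n$ is non-increasing and $\sum\eta_n^2/(\gamma_nH_n^2)\le C\sum\eta_n/H_n^2<+\infty$. It gives:

$$\text{almost surely, }(\nu^\eta_n)\text{ is tight and all its weak limit points belong to }\mathcal I.\tag{3}$$

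When $\mathcal I=\{\nu\}$, their Theorem 10 also identifies the asymptotic bias of $\nu_n^\gamma(A\varphi)$. It is proportional to $-\nu(B\varphi)$, where

$$B\varphi:=\tfrac12D^2\varphi(b,b)+\tfrac12\mathbb E\,D^3\varphi(b,\sigma U_1,\sigma U_1)+\tfrac1{24}\mathbb E\,D^4\varphi(\sigma U_1)^{\otimes4}.\tag{4}$$

When $\mathcal I$ is large, (3) says neither whether the sequence converges nor which limits occur. We show that the operator $B$ then plays a different role: it constrains the limit itself, and may determine it.

The general statements are in Section 2. We begin with an example in $\mathbb R^2=\mathbb C$. Let $\chi,\rho,h_0$ be smooth functions on $\mathbb R_+$ such that:

* $\chi$ has compact support and equals $1$ on $[0,5]$;
* $\rho(0)\ne0$ and $\rho=0$ on $[\frac12,+\infty)$;
* $h_0$ is negative on $[0,1)$, zero on $[1,4]$, positive on $(4,+\infty)$, and equal to $1$ near infinity.

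Consider

$$dZ_t=-(\tfrac12\chi^2+h_0)(|Z_t|^2)Z_t\,dt+i\chi(|Z_t|^2)Z_t\,dW^1_t+\rho(|Z_t|^2)\,dW_t^2.\tag{5}$$

This diffusion is pushed towards the annulus $K=\{1\le|z|\le2\}$. If $Z_0\in K$, then $Z_t=Z_0e^{iW_t^1}$ stays on its circle for ever.

**Theorem 1.** *Apply the algorithm to* (5) *with $\eta_n=\gamma_n=n^{-\alpha}$, and assume that $\kappa:=\mathbb E((U_1^1)^4)>1$. For every $X_0$, the following holds almost surely.*

*(a) If $\frac12<\alpha\le1$, then $\nu_n^\gamma$ converges to the uniform distribution on a random circle centred at $0$.*

*(b) If $\alpha=\frac12$, the limit points of $(\nu_n^\gamma)$ are all the rotation-invariant distributions on $K$.*

*(c) If $0<\alpha<\frac12$, then $\nu_n^\gamma$ converges to the distribution on $K$ with density proportional to $|z|^{-4+1/(\kappa-1)}$.*

*If $\kappa=1$ and $0<\alpha<\frac12$, the almost sure limit is the uniform distribution on $\{|z|=2\}$.*

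So with the step $n^{-1/3}$, Gaussian noise produces the density $c|z|^{-7/2}$, while Bernoulli noise puts all the mass on the outer circle. Neither limit depends on the starting point.

The reason is as follows. At each iteration, a quantity conserved by (1) receives an increment whose mean and variance are both of order $\gamma_n^2$. It therefore behaves like an Euler scheme with step $\gamma_n^2$ for a *secondary diffusion*, which moves among the ergodic distributions. The algorithm computes the equilibrium of that diffusion, provided that the weights average over a long enough stretch of the time $\sum\gamma_k^2$.

Little seems to be known about the algorithm without uniqueness. Pagès (2001) reports simulations. The closest work is that of Lemaire (2007), which studies one-dimensional diffusions whose coefficients vanish at a common point. Lemaire *et al.* (2015) give criteria that rule out non-uniqueness for duplicated diffusions, and Pagès and Rey (2020) extend (3) to approximations of Feller processes. To our knowledge, no selection rule or convergence criterion has been given for a continuum of ergodic distributions.

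Several of the ideas used here have a history in other settings:

* The additional noise created by the Euler scheme on a bounded time interval is described by Jacod and Protter (1998). Schemes designed to preserve a first integral are studied by Chen *et al.* (2016).
* The slow diffusion of conserved quantities under a small perturbation is the subject of averaging theory (Has'minskii 1968; Freidlin and Weber 2004). Mattingly and Pardoux (2014) use it to select an invariant measure.
* A diffusion on the time scale of the squared step appears for stochastic gradient descent in Li *et al.* (2022).
* Our series condition has the form of Prokhorov's (1950) criterion for the strong law of large numbers. An iterated logarithm also governs the admissible weights in the almost sure central limit theorem (Hörmann 2007).

Here the perturbation is the discretization error itself, it vanishes along the run, and the conclusions are almost sure. Our proofs need no mixing rate and no Poisson equation for (1).

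We write $\mathcal F_n:=\sigma(U_1,\dots,U_n)$ and $\Delta\varphi_k:=\varphi(X_k)-\varphi(X_{k-1})$. For a block of integers $I=(m,n]$ we set $\tau(I):=\sum_{k\in I}\gamma_k^2$. Constants $C$ may change from line to line. We will use Lévy's form of the Borel–Cantelli lemma: an adapted sequence of events occurs infinitely often, almost surely, if the sum of their conditional probabilities given the past is almost surely infinite (Hall and Heyde 1980).

The paper is organized as follows. Section 2 states the main results. Section 3 proves the selection rule, Section 4 identifies the selected distribution, and Section 5 deals with the steps for which convergence fails. Section 6 gives rates of convergence. Section 7 proves Theorem 1 and draws some practical conclusions.

## 2. The main results

A function $\varphi\in\mathcal D$ with $\sigma^*\nabla\varphi=0$ is called a *monotone integral* if $A\varphi\le0$, and a *first integral* if $A\varphi=0$. Set

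$$v_\varphi(x):=\tfrac14\mathrm{Var}\big(D^2\varphi(x)(\sigma(x)U_1,\sigma(x)U_1)\big),$$

$$\mathcal I^*:=\{\nu\in\mathcal I:\ \nu(B\varphi)\ge0\text{ for every }\varphi\in\mathcal D\text{ with }A\varphi\le0\}.$$

The relevant condition on the steps and weights is

$$\forall\varepsilon>0,\qquad\sum_{n\ge1}\frac{\eta_n}{H_n}\exp\Big(-\varepsilon\frac{\gamma_n^2H_n}{\eta_n}\Big)<+\infty.\tag{S}$$

The first two theorems need no structural assumption on the diffusion.

**Theorem 2 (Selection rule).** *(a) If* (S) *holds, then almost surely every limit point of $(\nu_n^\eta)$ belongs to $\mathcal I^*$.*

*(b) If $\sum\gamma_n^2<+\infty$, then $\varphi(X_n)$ converges almost surely for every $\varphi\in\mathcal D$ with $A\varphi\le0$.*

**Theorem 3 (Obstruction to convergence).** *Assume that $\sum\gamma_n^2=+\infty$ and that* (S) *fails. Let $\varphi$ be a first integral. Then, almost surely on the event that $(\nu_n^\eta)$ converges, its limit $\nu$ satisfies $\nu(v_\varphi)=0$.*

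### 2.1. Diffusions with conserved quantities

Let $G$ be the closed unit ball of $\mathbb R^p$, where $p\ge1$.

**Assumption (F).** *There are a smooth map $\Phi:\mathbb R^d\to\mathbb R^p$ and a number $\delta_0>0$ with the following properties, where $K:=\Phi^{-1}(G)$.*

*(i) The set $\{|\Phi|\le1+\delta_0\}$ is compact. On this set, $\sigma^*\nabla\Phi^i=0$ for every $i$, and $A\Phi=-h\Phi$ for some function $h\ge0$ that vanishes on $K$.*

*(ii) Every invariant distribution is carried by $K$. For each $y\in G$, exactly one of them, denoted $\nu_y$, is carried by $\{\Phi=y\}$.*

*(iii) Let $a(x)$ be the covariance matrix of $\frac12D^2\Phi(x)(\sigma(x)U_1,\sigma(x)U_1)$, and set*

$$\bar a(y):=\nu_y(a),\qquad\bar b(y):=\nu_y(B\Phi).$$

*Then $\bar a(y)$ is positive definite for every $y\in G$. If $p\ge2$, then $\bar a$ and $\bar b$ are also Hölder continuous.*

The secondary diffusion lives in $G$, is reflected at the boundary, and has generator

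$$\bar Ag:=(\bar b|\nabla g)+\tfrac12\mathrm{Tr}(\bar aD^2g).$$

We use it only through its equilibrium. This is the unique probability $\pi$ on $G$ (see Proposition 1) such that

$$\pi(\bar Ag)\ge0\quad\text{for all }g\in\mathcal C^2(G)\text{ with }(y|\nabla g(y))\ge0\text{ on }\partial G.\tag{6}$$

This way of describing the equilibrium of a reflected diffusion goes back to Weiss (1981). For $p=1$,

$$\pi(dy)=\frac c{\bar a(y)}\exp\Big(\int_0^y\frac{2\bar b}{\bar a}\Big)\,dy.\tag{7}$$

Set $\nu^*:=\int_G\nu_y\,\pi(dy)$. This distribution depends only on $b$, $\sigma$ and the fourth moments of $U_1$.

**Theorem 4.** *Assume* (F). *For every $X_0$, the following holds almost surely.*

*(a) If $\sum\gamma_n^2<+\infty$, then $\nu_n^\eta\Rightarrow\nu_{y_\infty}$ for some $G$-valued random variable $y_\infty$.*

*(b) If* (S) *holds, then $\nu_n^\eta\Rightarrow\nu^*$.*

*(c) In every other case, $(\nu_n^\eta)$ does not converge.*

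**Theorem 5.** *Assume* (F) *and $\eta=\gamma$. Suppose that $(\gamma_n)$ is regularly varying with index $-\frac12$ and that*

$$n\gamma_n^2+\frac1{n\gamma_n^2}=o(\ln\ln n).$$

*Then, almost surely, the set of limit points of $(\nu_n^\gamma)$ is the whole of $\mathcal I$.*

*Remark 1.* For $p=1$, the condition on $A\Phi$ in (F)(i) is only a sign condition on either side of $K$. Suppose in addition that $d\ge2$, that $b$ and $\sigma$ are smooth, that $\nabla\Phi\ne0$ and $\sigma$ has rank $d-1$ on $K$, and that the level sets $\{\Phi=y\}$, $y\in G$, are non-empty and connected. Then $A$ is elliptic on each of these compact hypersurfaces, so $\nu_y$ is unique and has a positive density.

For Gaussian noise, $a=\frac12\mathrm{Tr}((\sigma^*D^2\Phi\,\sigma)^2)$. This is positive at a point of the level set farthest from the origin, because the second fundamental form is definite there. So in this case (F)(iii) holds automatically.

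### 2.2. Steps and weights

*The case $\eta=\gamma$.* Condition (S) reads $\sum(\gamma_n/\Gamma_n)e^{-\varepsilon\gamma_n\Gamma_n}<+\infty$ for all $\varepsilon>0$. For $\gamma_n=n^{-\alpha}$, $0<\alpha\le1$, it holds if and only if $\alpha<\frac12$.

If $(\gamma_n)$ is regularly varying with index $-\frac12$, then $\Gamma_n\sim2n\gamma_n$. So (S) holds if $n\gamma_n^2/\ln\ln n\to+\infty$, and fails if $n\gamma_n^2=O(\ln\ln n)$. Under (F), the algorithm therefore converges for fast steps and for slow steps, but diverges for the regularly varying steps in the window

$$\frac c{\sqrt{n\ln n}}\le\gamma_n\le C\sqrt{\frac{\ln\ln n}n}.$$

*The case $\eta=\gamma^2$.* The series in (S) is at most $H_1^{-1}\int_0^\infty e^{-\varepsilon t}dt$. So (S) holds for every non-increasing step sequence with $\gamma_n\to0$ and $\sum\gamma_n^2=+\infty$. For $\gamma_n=n^{-1/2}$ these are the weights $1/n$ of the almost sure central limit theorem.

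## 3. The selection rule

The proofs of Theorems 2, 3 and 5 all rest on the Laplace transform of one increment of $\varphi(X_n)$. For a smooth function $\varphi$, set

$$T_i\varphi(x,u):=\frac1{i!}\frac{\partial^i}{\partial t^i}\,\varphi\big(x+t\sigma(x)u+t^2b(x)\big)\Big|_{t=0}.$$

Then $T_1\varphi=(\sigma^*\nabla\varphi|u)$ and $\mathrm{Var}\,T_2\varphi(\cdot,U_1)=v_\varphi$. By (U), the expectations of $T_i\varphi(\cdot,U_1)$ for $i=1,2,3,4$ are $0$, $A\varphi$, $0$ and $B\varphi$.

**Lemma 1.** *For $\varphi\in\mathcal D$ and $N\ge1$, there is a constant $C$ such that, for all $x$, $u$ and $\gamma\le1$,*

$$\Big|\varphi\big(x+\gamma b(x)+\sqrt\gamma\sigma(x)u\big)-\sum_{i=0}^{N-1}\gamma^{i/2}T_i\varphi(x,u)\Big|\le C\gamma^{N/2}(1+|u|)^N.$$

*Proof.* Choose $R\ge1$ such that $\varphi$ is constant outside the ball of radius $R/2$. For $|x|\le R$, apply Taylor's formula in $t$.

For $|x|>R$, the terms with $i\ge1$ vanish, and (L) gives $|b(x)|+\|\sigma(x)\|\le c|x|$. The left-hand side is then zero if $c\sqrt\gamma(1+|u|)\le\frac12$. Otherwise it is at most $2\|\varphi\|_\infty\le2\|\varphi\|_\infty(2c\sqrt\gamma(1+|u|))^N$. ∎

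Write $\delta\varphi:=\varphi(x+\gamma b(x)+\sqrt\gamma\sigma(x)U_1)-\varphi(x)$ and $\Lambda_\gamma(x,M):=\ln\mathbb E\,e^{M\delta\varphi}$.

**Lemma 2.** *Let $\varphi\in\mathcal D$. The following bounds hold for all $x$ and all small enough $\gamma$, with constants independent of $x$, $\gamma$ and $M$.*

*(a) If $A\varphi\le-c|\sigma^*\nabla\varphi|^2$ with $c>0$, there is $M_0>0$ such that*

$$\Lambda_\gamma(x,M)\le M\gamma^2\big(B\varphi(x)+CM+C\sqrt\gamma\big),\qquad0\le M\le M_0.$$

*(b) If $\varphi$ is a first integral, then*

$$\big|\Lambda_\gamma(x,M)-\gamma^2\big(MB\varphi(x)+\tfrac12M^2v_\varphi(x)\big)\big|\le C\gamma^{5/2},\qquad|M|\le2.$$

*(c) If $\varphi$ is a monotone integral, then*

$$\Lambda_\gamma(x,-M)\ge\gamma^2\big(\tfrac12M^2v_\varphi(x)-CM\big),\qquad1\le M\le\gamma^{-1/2}.$$

*Proof.* Lemma 1 with $N=5$ and $N=2$ gives, uniformly in $x$,

$$\mathbb E\,\delta\varphi=\gamma A\varphi+\gamma^2B\varphi+O(\gamma^{5/2}),\qquad\mathbb E(\delta\varphi)^2\le2\gamma|\sigma^*\nabla\varphi|^2+C\gamma^2.\tag{8}$$

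If $\sigma^*\nabla\varphi=0$, the cases $N=2$ and $N=3$ also give

$$\mathbb E(\delta\varphi)^2=\gamma^2\big(v_\varphi+(A\varphi)^2\big)+O(\gamma^{5/2}),\qquad\mathbb E|\delta\varphi|^r\le C_r\gamma^r\quad(r\ge1).\tag{9}$$

(a) Choose $M_0$ with $2M_0\le c$ and $2M_0\|\varphi\|_\infty\le1$. Use $e^t\le1+t+t^2$ for $t\le1$, then (8), then $\ln(1+t)\le t$. The terms of order $\gamma$ have a non-positive sum.

(b) The variable $M\delta\varphi$ is bounded, so we may use $e^t=1+t+\frac12t^2+O(|t|^3)$ together with (8) and (9).

(c) We have $e^t\ge1+t+\frac12t^2+\frac16t^3$ on $\mathbb R$. Moreover $\mathbb E\,\delta\varphi\le C\gamma^2$, and both $M^2\gamma^{5/2}$ and $M^3\gamma^3$ are at most $M\gamma^2$. Hence

$$\mathbb E\,e^{-M\delta\varphi}\ge1+z,\qquad z:=\gamma^2\big(\tfrac12M^2v_\varphi-CM\big).$$

Since $|z|\le C\gamma$, we get $\ln(1+z)\ge z-z^2\ge z-CM\gamma^2$ for small $\gamma$. ∎

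For large $j$, define

$$m_j:=\max\{k:H_k\le2^j\},\qquad I_j:=(m_j,m_{j+1}],\qquad\ell_j:=2^jw_{m_j}.$$

Since $\eta_k\to0$, we have $H_{m_j}\sim2^j$ and $\sum_{k\in I_j}\eta_k/H_k\to\ln2$. For $k\in I_j$, the monotonicity of $w$ gives $\ell_{j+1}/2\le w_kH_k\le2\ell_j$. Therefore

$$\text{(S)}\iff\sum_je^{-\varepsilon\ell_j}<+\infty\ \text{ for all }\varepsilon>0.\tag{10}$$

As $\gamma_k^2=w_k\eta_k$, we also have, for large $j$,

$$\ell_{j+1}/4\le\tau(I_j)\le2\ell_j.\tag{11}$$

In particular, (S) implies $\ell_j\to+\infty$ and $\sum\gamma_n^2=+\infty$.

*Proof of Theorem 2.* (a) First let $\varphi$ be as in Lemma 2(a), and fix $M\in(0,M_0]$. For $k\in I_j$, set

$$M_k:=Mw_{m_{j+1}}/w_k,\qquad F_k:=B\varphi(X_{k-1})+CM+C\sqrt{\gamma_k}.$$

On $I_j$ the sequence $M_k$ is non-decreasing and at most $M$. For large $j$, Lemma 2(a) shows that

$$\mathcal E_n:=\exp\sum_{m_j<k\le n}M_k\big(\Delta\varphi_k-\gamma_k^2F_k\big),\qquad m_j\le n\le m_{j+1},$$

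is a positive supermartingale starting from $1$. Its maximum exceeds $e^{M^2\ell_{j+1}}$ with probability at most $e^{-M^2\ell_{j+1}}$. By (10), this happens for only finitely many $j$, almost surely.

Summation by parts gives $|\sum_{m_j<k\le n}M_k\Delta\varphi_k|\le2M\|\varphi\|_\infty$. Also $M_k\gamma_k^2=M\ell_{j+1}2^{-j-1}\eta_k$. Thus, for all large $j$ and all $n\in I_j$,

$$\sum_{m_j<k\le n}\eta_kF_k\ge-2^{j+1}\Big(M+\frac{2\|\varphi\|_\infty}{\ell_{j+1}}\Big).$$

Sum over the blocks, and use $H_n>2^j$ on $I_j$ and $\ell_j\to+\infty$. This gives $\liminf_n\nu_n^\eta(B\varphi)\ge-(C+4)M$. Letting $M\to0$ along a sequence, we obtain

$$\liminf_n\nu_n^\eta(B\varphi)\ge0\quad\text{a.s.}\tag{12}$$

Now assume only that $A\varphi\le0$. Let $\varphi_\varepsilon:=\varphi-\varepsilon\varphi^2$, where $\varepsilon>0$ and $2\varepsilon\|\varphi\|_\infty\le1$. Then

$$A\varphi_\varepsilon=(1-2\varepsilon\varphi)A\varphi-\varepsilon|\sigma^*\nabla\varphi|^2\le-\tfrac\varepsilon4|\sigma^*\nabla\varphi_\varepsilon|^2.$$

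Since $B\varphi_\varepsilon\to B\varphi$ uniformly as $\varepsilon\to0$, (12) holds for $\varphi$.

The set $\{B\varphi:\varphi\in\mathcal D,\ A\varphi\le0\}\subset\mathcal C_0(\mathbb R^d)$ is separable for the uniform norm, so one null set serves for all $\varphi$. Together with (3), this proves (a).

(b) By (8), $\varphi(X_n)+C\sum_{k>n}\gamma_k^2$ is a bounded supermartingale from some index on. ∎

*Remark 2.* The same rule applies to constant steps. Let $\nu^{(\gamma)}$ be an invariant distribution of the Euler chain with constant step $\gamma$. By (8),

$$\nu^{(\gamma)}(A\varphi)+\gamma\,\nu^{(\gamma)}(B\varphi)=O(\gamma^{3/2}).$$

So every weak limit point of $\nu^{(\gamma)}$ as $\gamma\to0$ belongs to $\mathcal I^*$.

## 4. Identification of the selected distribution

**Proposition 1.** *Under* (F), *exactly one probability $\pi$ on $G$ satisfies* (6), *and $\mathcal I^*=\{\nu^*\}$. If $p=1$, then $\pi$ is given by* (7). *Furthermore, there is a first integral $\varphi$ with $\nu^*(v_\varphi)>0$.*

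The next two lemmas use only (F)(i) and (F)(ii).

**Lemma 3.** *The map $y\mapsto\nu_y$ is weakly continuous, and $\mathcal I$ is the compact set of all mixtures $\int\nu_y\,\pi'(dy)$, with $\pi'$ a probability on $G$. For every smooth $g$ and every $y\in G$,*

$$\nu_y\big(B(g\circ\Phi)\big)=\bar Ag(y),\qquad\nu_y(v_{g\circ\Phi})=\big(\nabla g(y)\,|\,\bar a(y)\nabla g(y)\big).\tag{13}$$

*Proof.* The set $\mathcal I$ is closed and its elements are carried by the compact set $K$, so it is compact. If $y_n\to y$, every limit point of $(\nu_{y_n})$ is invariant and carried by $\{\Phi=y\}$, hence equals $\nu_y$. This proves continuity, and mixtures of the $\nu_y$ are clearly invariant.

Conversely, let $\nu\in\mathcal I$. By (F)(i), $A((g\circ\Phi)\psi)=(g\circ\Phi)A\psi$ on $K$, for smooth $g$ and $\psi\in\mathcal C_c^\infty$. Hence $\nu((g\circ\Phi)A\psi)=0$. Apply this to a countable family of $\psi$ for which the functions $A\psi$ are uniformly dense in $A\mathcal D$. It follows that almost every conditional law of $\nu$ given $\Phi=y$ is invariant, and so equals $\nu_y$.

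Finally, on $K$ we have $T_1\Phi=0$. Composing Taylor expansions gives

$$T_2(g\circ\Phi)=(\nabla g(\Phi)|T_2\Phi),\qquad T_4(g\circ\Phi)=(\nabla g(\Phi)|T_4\Phi)+\tfrac12D^2g(\Phi)(T_2\Phi,T_2\Phi).$$

For $x\in K$, the vector $T_2\Phi(x,U_1)$ has mean $A\Phi(x)=0$ and covariance $a(x)$. This yields (13). ∎

In particular, $\bar a$ and $\bar b$ are continuous.

**Lemma 4.** *(a) If $g\in\mathcal C^\infty(\mathbb R^p)$ and $(y|\nabla g(y))>0$ on $\partial G$, then $g\circ\Phi$ coincides near $K$ with a monotone integral.*

*(b) If $\int\nu_y\,\pi'(dy)$ belongs to $\mathcal I^*$, then $\pi'$ satisfies* (6).

*Proof.* (a) Choose $\delta\in(0,\delta_0)$ such that $(y|\nabla g)>0$ for $1\le|y|\le1+\delta$. Let $\theta$ be a smooth radial function, non-increasing in $|y|$, equal to $1$ near $G$ and to $0$ for $|y|\ge1+\delta$. Let $S:=\max_{|y|\le1+\delta}g$ and $\tilde g:=\theta g+(1-\theta)S$. For $|y|\ge1$,

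$$(y|\nabla\tilde g)=\theta\,(y|\nabla g)+(g-S)(y|\nabla\theta)\ge0.$$

The function $\varphi:=\tilde g\circ\Phi$ is constant outside the compact set $\{|\Phi|\le1+\delta\}$. On that set, $\sigma^*\nabla\varphi=0$ and $A\varphi=-h\,(\Phi|\nabla\tilde g(\Phi))\le0$.

(b) For $g$ as in (a), the definition of $\mathcal I^*$ and (13) give $\pi'(\bar Ag)\ge0$. For $g$ as in (6), approximate $g+\varepsilon|y|^2$ in $\mathcal C^2(G)$ by polynomials, and then let $\varepsilon\to0$. ∎

*Proof of Proposition 1.* Theorem 2 with $\eta_n=\gamma_n=n^{-1/3}$ shows that $\mathcal I^*\neq\emptyset$. By Lemmas 3 and 4, the first assertion will follow once (6) is shown to have at most one solution.

For this it suffices to find, for each smooth $f$, a constant $c_f$ and a function $g\in\mathcal C^2(G)$ with

$$\bar Ag=f-c_f\ \text{ on }G,\qquad(y|\nabla g)=0\ \text{ on }\partial G.\tag{14}$$

Indeed, (6) applied to $\pm g$ then gives $\pi(f)=c_f$.

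Let $p=1$, and let $\varpi$ be the density in (7). Then $\bar Ag=(\bar a\varpi g')'/(2\varpi)$. We take

$$c_f=\int_{-1}^1f\varpi,\qquad g'(y)=\frac2{\bar a(y)\varpi(y)}\int_{-1}^y(f-c_f)\varpi.$$

This solves (14) and also proves (7).

Let $p\ge2$, and let $\beta\in(0,1)$ be a Hölder exponent of $\bar a$ and $\bar b$. By Gilbarg and Trudinger (1983, Theorem 6.31), the map $g\mapsto(\bar Ag,\ g+(y|\nabla g))$ is an isomorphism from $\mathcal C^{2,\beta}(G)$ onto $\mathcal C^\beta(G)\times\mathcal C^{1,\beta}(\partial G)$. The map $g\mapsto(\bar Ag,\ (y|\nabla g))$ is a compact perturbation of it, so it is Fredholm with index $0$.

By the strong maximum principle and Hopf's lemma, any $g$ with $\bar Ag\ge0$ and zero normal derivative is constant. So the kernel has dimension one, the range has codimension one, and $(1,0)$ is not in the range. This gives (14).

It remains to find $\varphi$. The function $g=-(1-|y|^2)^2$ is admissible in (6), and $\bar Ag=-4(y|\bar ay)<0$ on $\partial G$. So $\pi$ is not carried by $\partial G$. We can therefore choose a smooth $g_0$, with compact support in the interior of $G$, such that $\pi(\nabla g_0\neq0)>0$. Then $\varphi=g_0\circ\Phi$ is a first integral, and $\nu^*(v_\varphi)>0$ by (13). ∎

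*Proof of Theorem 4.* (a) Lemma 4(a) provides monotone integrals $\varphi_0,\dots,\varphi_p$ such that, on $K$, $\varphi_0=|\Phi|^2$ and $\varphi_i=|\Phi|^2+\Phi^i$ for $1\le i\le p$. By Theorem 2(b), $\varphi_i(X_n)$ converges almost surely to some $L_i$.

Every limit point $\nu$ of $(\nu_n^\eta)$ is invariant and satisfies $\nu(|\varphi_i-L_i|)=0$ for all $i$. Hence $\nu=\nu_{y_\infty}$, with $y_\infty^i=L_i-L_0$.

(b) This follows from (3), Theorem 2(a) and Proposition 1.

(c) This is proved in Section 5.1. ∎

## 5. Failure of convergence

### 5.1. Necessity of the series condition

**Lemma 5.** *Assume that $\sum\gamma_n^2=+\infty$. Almost surely on the event that $(\nu_n^\eta)$ converges, its limit $\nu$ belongs to $\mathcal I^*$. On the same event, for every bounded continuous $f$, there are numbers $\varepsilon_m\to0$ such that every block $I=(m,n]$ satisfies*

$$\Big|\sum_{k\in I}\gamma_k^2\big(f(X_{k-1})-\nu(f)\big)\Big|\le\varepsilon_m\big(\tau(I)+2w_{m+1}H_m\big).\tag{15}$$

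*Proof.* Let $S_k:=H_k(\nu_k^\eta(f)-\nu(f))$ and $\varepsilon_m:=\sup_{k\ge m}|S_k|/H_k$. The sum in (15) equals

$$w_nS_n-w_{m+1}S_m+\sum_{m<k<n}(w_k-w_{k+1})S_k.$$

With $H_k$ in place of $S_k$, the same expression equals $\tau(I)$. Since $w$ is non-increasing, (15) follows.

Letting $n\to\infty$ and then $m\to\infty$ in (15) shows that $\nu_n^{\gamma^2}\Rightarrow\nu$. The weights $\gamma^2$ satisfy (W) and (S), so $\nu\in\mathcal I^*$ by Theorem 2. ∎

**Lemma 6.** *Assume that $\sum\gamma_n^2=+\infty$ and that* (S) *fails. Then there is $\varepsilon>0$ with the following property. For every $L\ge1$, there are successive disjoint blocks $J_i=(r_i,s_i]$ such that*

$$\tau(J_i)\ge L,\qquad\sup_i\frac{w_{r_i+1}H_{r_i}}{\tau(J_i)}<+\infty,\qquad\sum_ie^{-\varepsilon\tau(J_i)}=+\infty.$$

*Proof.* Note that $w_{m_j+1}H_{m_j}\le\ell_j$.

Suppose first that $\liminf\ell_j<+\infty$. Start the blocks at sufficiently spaced indices $m_j$ along which $\ell_j$ is bounded, and end each block as soon as $\tau$ reaches $L$. The numbers $\tau(J_i)$ are bounded, so any $\varepsilon$ will do.

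Suppose now that $\ell_j\to+\infty$. By (10), there is $\varepsilon>0$ such that the numbers $u_j:=e^{-2\varepsilon\ell_j}$ have an infinite sum. Call $j$ *good* if $\ell_{j+1}\ge\ell_j/2$. If $j$ is large and not good, then $u_j\le u_{j+1}^2\le u_{j+1}/2$. So, for $j_0$ large and all $N$,

$$\sum_{j=j_0}^Nu_j\le\sum_{j_0\le j\le N,\ j\text{ good}}u_j+\frac12\sum_{j=j_0}^Nu_j+\frac12.$$

The sum over the good indices is therefore infinite. Take for the $J_i$ the blocks $I_j$ with $j$ good and large. By (11), $\ell_j/8\le\tau(I_j)\le2\ell_j$ for these blocks, which gives the three properties. ∎

*Proof of Theorem 3.* Take $\varepsilon$ from Lemma 6, and choose $M\in(0,1]$ with $M^2\|v_\varphi\|_\infty\le\varepsilon/2$. Fix $L$ and the corresponding blocks. Set

$$R_i(M):=\sum_{k\in J_i}\Lambda_{\gamma_k}(X_{k-1},M),\qquad\mathcal E_i(M):=\exp\big(M\varphi(X_{s_i})-M\varphi(X_{r_i})-R_i(M)\big).$$

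Both $\mathcal E_i(M)$ and $\mathcal E_i(2M)$ have conditional mean $1$ given $\mathcal F_{r_i}$. By Lemma 2(b), for large $i$,

$$R_i(2M)-2R_i(M)\le\big(M^2\|v_\varphi\|_\infty+C\sqrt{\gamma_{r_i}}\big)\tau(J_i)\le\varepsilon\tau(J_i).$$

Hence $\mathcal E_i(M)^2\le e^{\varepsilon\tau(J_i)}\mathcal E_i(2M)$. The Paley–Zygmund inequality gives

$$\mathbb P\big(\mathcal E_i(M)\ge\tfrac12\,\big|\,\mathcal F_{r_i}\big)\ge\tfrac14e^{-\varepsilon\tau(J_i)}.$$

By Lévy's lemma, almost surely,

$$R_i(M)\le2\|\varphi\|_\infty+\ln2\quad\text{for infinitely many }i.\tag{16}$$

Suppose that $\nu_n^\eta\Rightarrow\nu$. By Lemma 5, $\nu\in\mathcal I^*$. Applying the definition of $\mathcal I^*$ to $\pm\varphi$ gives $\nu(B\varphi)=0$. Lemma 2(b) and (15) then yield

$$R_i(M)/\tau(J_i)\to\tfrac12M^2\nu(v_\varphi).$$

With (16), this gives $\frac12M^2\nu(v_\varphi)\le(2\|\varphi\|_\infty+\ln2)/L$. Since $M$ does not depend on $L$, we may let $L\to\infty$ along the integers. ∎

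*Proof of Theorem 4(c).* By Lemma 5 and Proposition 1, the only possible limit is $\nu^*$, almost surely. Proposition 1 provides a first integral with $\nu^*(v_\varphi)>0$, so Theorem 3 excludes this limit. ∎

### 5.2. Every invariant distribution is a limit point

The next lemma bounds from below the probability that the scheme spends most of a block where $v_\varphi$ is small.

**Lemma 7.** *Let $\varphi$ be a monotone integral, and let $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$ with the following property. If $I=(m,n]$ is a block with $m$ large enough, and $\tau=\tau(I)$ satisfies $C_\varepsilon(1+1/\tau)\le\gamma_m^{-1/2}$, then*

$$\mathbb P\Big(\sum_{k\in I}\gamma_k^2v_\varphi(X_{k-1})\le\varepsilon\tau\ \Big|\ \mathcal F_m\Big)\ge\tfrac12\exp\big(-C_\varepsilon(\tau+1/\tau)\big).$$

*Proof.* Let $Q$ denote the sum, and let $1\le M\le\gamma_m^{-1/2}$. The variable $\exp\sum_{k\in I}(-M\Delta\varphi_k-\Lambda_{\gamma_k}(X_{k-1},-M))$ has conditional mean $1$. Since $\varphi$ is bounded, Lemma 2(c) gives a constant $C\ge1$ such that

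$$e^{-CM(1+\tau)}\le\mathbb E\big(e^{-M^2Q/2}\,\big|\,\mathcal F_m\big)\le\mathbb P(Q\le\varepsilon\tau\,|\,\mathcal F_m)+e^{-M^2\varepsilon\tau/2}.$$

Choose $M=4C(1+\tau)/(\varepsilon\tau)$. The last term is then the square of the left-hand side, and so is at most half of it. The lemma follows with $C_\varepsilon=8C^2/\varepsilon$. ∎

*Proof of Theorem 5.* Fix points $y_1,\dots,y_r$ in the interior of $G$, positive numbers $\lambda_1,\dots,\lambda_r$ with sum $1$, and $\delta,\varepsilon\in(0,1)$. By Lemma 4(a), there is a monotone integral $\varphi_i$ equal to $|\Phi-y_i|^2$ near $K$. By Lemma 3 and (F)(iii),

$$\mu\in\mathcal I\ \text{ and }\ \mu(v_{\varphi_i})=0\quad\Longrightarrow\quad\mu=\nu_{y_i}.\tag{17}$$

Cut the interval $(\delta^{-j},\delta^{-j-1}]$ into $r$ successive intervals with lengths proportional to $\lambda_1,\dots,\lambda_r$. Let $J_{j,i}$ be the block of indices $k$ for which $\Gamma_k$ lies in the $i$th interval. Let $\mu_{j,i}$ be the probability proportional to $\sum_{k\in J_{j,i}}\gamma_k\delta_{X_{k-1}}$, and let $n_j:=\max\{k:\Gamma_k\le\delta^{-j}\}$.

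By regular variation, $n_{j+1}/n_j\to\delta^{-2}$. Hence $\ln\ln n_j\sim\ln j$, and the steps in $(n_j,n_{j+1}]$ are comparable up to a constant depending on $\delta$. Also $\tau(J_{j,i})\asymp n_j\gamma_{n_j}^2$, so that

$$\tau(J_{j,i})+1/\tau(J_{j,i})=o(\ln j).$$

Since $\gamma_{n_j}$ decreases geometrically, Lemma 7 applies to these blocks for large $j$. Apply it successively to $\varphi_i$ on $J_{j,i}$, for $i=1,\dots,r$. For some constant $C_\delta$ independent of $\varepsilon$, the event

$$E_j:=\{\mu_{j,i}(v_{\varphi_i})\le C_\delta\,\varepsilon\ \text{ for }i=1,\dots,r\}$$

satisfies $\mathbb P(E_j|\mathcal F_{n_j})\ge1/j$ for large $j$. So $E_j$ occurs infinitely often, almost surely.

If $J_{j,i}=(m,n]$, then

$$\mu_{j,i}=\frac{\Gamma_n\nu_n^\gamma-\Gamma_m\nu_m^\gamma}{\Gamma_n-\Gamma_m},$$

and $\Gamma_n/(\Gamma_n-\Gamma_m)$ stays bounded as $j\to\infty$. By (3), the sequence $(\mu_{j,i})_j$ is tight and its limit points are invariant. Along a subsequence of the indices $j$ for which $E_j$ occurs, $\nu^\gamma_{n_{j+1}}$ therefore converges to

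$$\delta\mu_0+(1-\delta)\sum_{i=1}^r\lambda_i\mu_i,$$

where $\mu_0,\dots,\mu_r\in\mathcal I$ and $\mu_i(v_{\varphi_i})\le C_\delta\,\varepsilon$ for $i\ge1$.

The set of limit points of $(\nu_n^\gamma)$ is closed, and $\mathcal I$ is compact. Let $\varepsilon\to0$ and use (17), and then let $\delta\to0$, both along sequences. We find that $\sum\lambda_i\nu_{y_i}$ is almost surely a limit point. By Lemma 3, the mixtures with rational $y_i$ and $\lambda_i$ form a countable dense subset of $\mathcal I$. ∎

## 6. Rates of convergence

When the invariant distribution is unique, the natural test functions are those of the form $A\psi$. These have zero integral under every element of $\mathcal I$, so they do not detect the selection. We use instead

$$f=A\psi+B\varphi,\qquad\psi\in\mathcal D,\quad\varphi\text{ a first integral},$$

for which $\nu^*(f)=0$. Set $B'\varphi:=\mathbb E\,T_6\varphi(\cdot,U_1)$ and

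$$s^2:=\nu^*(v_\varphi),\qquad m:=-\nu^*(B\psi+B'\varphi).$$

**Theorem 6.** *Assume* (F), *and assume that $U_1$ and $-U_1$ have the same law. Let $\eta_n=\gamma_n=n^{-\alpha}$, and let $f$ be as above.*

*(a) If $\frac14<\alpha<\frac12$, then $n^{1/2-\alpha}\nu_n^\gamma(f)\xrightarrow{\mathcal L}\mathcal N\big(0,(1-\alpha)^2s^2\big)$.*

*(b) If $\alpha=\frac14$, then $n^{1/4}\nu_n^\gamma(f)\xrightarrow{\mathcal L}\mathcal N\big(\frac32m,\frac9{16}s^2\big)$.*

*(c) If $0<\alpha<\frac14$, then $n^\alpha\nu_n^\gamma(f)\xrightarrow{\mathbb P}\frac{1-\alpha}{1-2\alpha}\,m$.*

*Proof.* For odd $i$, the functions $T_i\psi$ and $T_i\varphi$ are odd in $u$, so they have mean zero. Lemma 1 gives

$$\Delta\psi_k=\gamma_kA\psi(X_{k-1})+\gamma_k^2B\psi(X_{k-1})+O(\gamma_k^3)+\zeta_k,$$

$$\Delta\varphi_k/\gamma_k=\gamma_kB\varphi(X_{k-1})+\gamma_k^2B'\varphi(X_{k-1})+O(\gamma_k^3)+\xi_k,$$

where $\zeta_k$ and $\xi_k$ are martingale increments. By (8) and (9),

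$$\mathbb E\zeta_k^2\le C\gamma_k,\qquad\mathbb E(\xi_k^2|\mathcal F_{k-1})=v_\varphi(X_{k-1})+O(\sqrt{\gamma_k}),\qquad\mathbb E\xi_k^4\le C.$$

Sum both identities over $k\le n$. The sum of the $\Delta\psi_k$ is bounded. The sum of the $\Delta\varphi_k/\gamma_k$ is $O(1/\gamma_n)=o(\sqrt n)$, by summation by parts. The sum of the $\zeta_k$ has $L^2$ norm $O(\sqrt{\Gamma_n})=o(\sqrt n)$. Theorem 4 with the weights $\gamma^2$ gives $\nu_n^{\gamma^2}(B\psi+B'\varphi)\to-m$ almost surely. Hence

$$\Gamma_n\nu_n^\gamma(f)=-\sum_{k\le n}\xi_k+(m+o(1))\sum_{k\le n}\gamma_k^2+o_{\mathbb P}(\sqrt n).\tag{18}$$

By Theorem 4, $S_k:=\Gamma_k(\nu_k^\gamma(v_\varphi)-s^2)$ is $o(\Gamma_k)$ almost surely. Summation by parts then gives

$$\sum_{k\le n}\big(v_\varphi(X_{k-1})-s^2\big)=\sum_{k\le n}\frac{S_k-S_{k-1}}{\gamma_k}=o(\Gamma_n/\gamma_n)=o(n).$$

So the conditional variances of the $\xi_k/\sqrt n$, $k\le n$, have a sum converging to $s^2$. The Lindeberg condition follows from the bound on fourth moments. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) yields $n^{-1/2}\sum_{k\le n}\xi_k\xrightarrow{\mathcal L}\mathcal N(0,s^2)$.

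It remains to insert $\Gamma_n\sim n^{1-\alpha}/(1-\alpha)$ and $\sum_{k\le n}\gamma_k^2\sim n^{1-2\alpha}/(1-2\alpha)$ into (18). ∎

## 7. The example, and practical conclusions

### 7.1. Proof of Theorem 1

Condition (L) holds for (5) with $V=1+|z|^2$. Write $s:=|z|^2$. Then

$$As=\rho(s)^2-2sh_0(s),\qquad\sigma^*\nabla s=\big(0,\ 2\rho(s)\,\mathrm{Re}\,z\big).$$

So $As$ is positive for $s<1$, zero on $[1,4]$, and negative for $s>4$. Thus (F)(i) holds with $\Phi=(2s-5)/3$ and $\delta_0=\frac16$.

Fix $R>4$. Choose a smooth $g$ such that $g'=-1$ on $[0,\frac12]$, $g'<0$ on $[0,1)$, $g'>0$ on $(4,R)$, and $g'=0$ elsewhere. Then $A(g(s))=g'(s)As$ is non-positive, and it is negative wherever $g'(s)\neq0$. Since $R$ is arbitrary, every invariant distribution is carried by $K$.

On each circle of $K$, the generator is one half of the second derivative in the angle. So the only invariant distribution carried by that circle is the uniform one, and (F)(ii) holds.

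For $z\in K$ and $u\in\mathbb R$,

$$\big|z+itzu-\tfrac12t^2z\big|^2=s\big(1+t^2(u^2-1)+\tfrac14t^4\big).$$

In the variable $s\in[1,4]$, the secondary generator is therefore

$$\bar Ag=\tfrac12(\kappa-1)s^2g''+\tfrac14sg'.$$

If $\kappa>1$, then (F)(iii) holds, and (7) gives $\pi(ds)=c\,s^{-2+1/(2(\kappa-1))}ds$. Area measure is proportional to $ds$ times the angular measure, so $\nu^*$ has the announced density. Parts (a), (b) and (c) now follow from Theorems 4 and 5.

If $\kappa=1$, take $g=(4-s)^2$ in Lemma 4(b). This gives $\pi'(s(4-s))\le0$, and hence $\pi'=\delta_4$. So $\mathcal I^*$ contains only the uniform distribution on the outer circle, and Theorem 2 completes the proof. ∎

### 7.2. Practical conclusions

The following conclusions apply to diffusions satisfying (F).

* With square-summable steps, the algorithm converges to a single ergodic distribution.
* With the steps and weights $n^{-1/3}$, independent runs from different starting points have the same limit, although the diffusion has infinitely many invariant distributions. Agreement between runs is therefore no evidence of uniqueness. Changing the fourth moments of the noise can reveal the problem, as in Theorem 1.
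* With the steps and weights $n^{-1/2}$, the algorithm diverges. Replacing the weights by $1/n$ restores convergence.
* For symmetric noise and the test functions of Theorem 6 with non-zero limiting variance and bias, the best rate among the steps $n^{-\alpha}$, $0<\alpha<\frac12$, is $n^{1/4}$. It is reached at $\alpha=\frac14$, while the step $n^{-1/3}$ gives only $n^{1/6}$.

Theorems 2 and 3 remain valid when a level set carries several invariant distributions, as happens at a separatrix. We do not identify the limit in that case.

## References

Chen, C., Cohen, D. and Hong, J. (2016) Conservative methods for stochastic differential equations with a conserved quantity. *Int. J. Numer. Anal. Model.*, **13**, 435–456.

Freidlin, M. and Weber, M. (2004) Random perturbations of dynamical systems and diffusion processes with conservation laws. *Probab. Theory Related Fields*, **128**, 441–466.

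Gilbarg, D. and Trudinger, N.S. (1983) *Elliptic Partial Differential Equations of Second Order*, 2nd edn. Berlin: Springer-Verlag.

Hall, P. and Heyde, C.C. (1980) *Martingale Limit Theory and Its Application*. New York: Academic Press.

Has'minskii, R.Z. (1968) On the principle of averaging the Itô's stochastic differential equations. *Kybernetika*, **4**, 260–279.

Hörmann, S. (2007) Critical behavior in almost sure central limit theory. *J. Theoret. Probab.*, **20**, 613–636.

Jacod, J. and Protter, P. (1998) Asymptotic error distributions for the Euler method for stochastic differential equations. *Ann. Probab.*, **26**, 267–307.

Lamberton, D. and Pagès, G. (2002) Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, **8**, 367–405.

Lemaire, V. (2007) Behavior of the Euler scheme with decreasing step in a degenerate situation. *ESAIM Probab. Statist.*, **11**, 236–247.

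Lemaire, V., Pagès, G. and Panloup, F. (2015) Invariant measure of duplicated diffusions and application to Richardson–Romberg extrapolation. *Ann. Inst. H. Poincaré Probab. Statist.*, **51**, 1562–1596.

Li, Z., Wang, T. and Arora, S. (2022) What happens after SGD reaches zero loss? A mathematical framework. In *International Conference on Learning Representations*.

Mattingly, J.C. and Pardoux, E. (2014) Invariant measure selection by noise. An example. *Discrete Contin. Dyn. Syst.*, **34**, 4223–4257.

Pagès, G. (2001) Sur quelques algorithmes récursifs pour les probabilités numériques. *ESAIM Probab. Statist.*, **5**, 141–170.

Pagès, G. and Rey, C. (2020) Recursive computation of invariant distributions of Feller processes. *Stochastic Process. Appl.*, **130**, 328–365.

Prokhorov, Yu.V. (1950) On the strong law of large numbers (in Russian). *Izv. Akad. Nauk SSSR Ser. Mat.*, **14**, 523–536.

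Weiss, A. (1981) Invariant measures of diffusion processes on domains with boundaries. PhD thesis, New York University.
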